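# Sharp Thresholds for Max-Linear Regression by Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $\beta_1,\dots,\beta_k\in\mathbb R^p$ from $n$ samples of $y=\max_j\langle x,\beta_j\rangle+\text{noise}$, given an initial estimate. For Gaussian covariates, Kim, Bahmani and Lee proved that a linear program, anchored regression, succeeds from $\tilde O(p/\pi_{\min}^4)$ samples, where $\pi_{\min}$ is the least probability with which a component attains the maximum. We prove that the same program succeeds from $O((p+\log k)/\pi_{\min})$ samples under every nondegenerate log-concave covariate law. It suffices that each cell of the initial partition overlap the true cell in a fixed fraction above $1-1/e$, and this constant cannot be lowered. With a smaller constant misclassification rate, $(1+\tau)p/\pi_{\min}$ samples suffice to leading order, whereas $(1-\tau)p/\pi_{\min}$ samples do not determine the parameters. For small adversarial noise, our error bound is optimal up to a constant on every instance. A penalized form of the program needs no knowledge of the noise level and recovers the parameters exactly despite a constant fraction of arbitrary outliers in every cell.

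**Index Terms:** max-linear model, anchored regression, log-concave measures, outliers, sample complexity.

## I. Introduction

We are interested in estimating $\beta_\star=[\beta_{\star,1};\dots;\beta_{\star,k}]\in\mathbb R^{kp}$, with $k\ge2$ distinct components, from the observations
$$y_i=f_i(\beta_\star)+w_i,\qquad f_i(\beta):=\max_{j\in[k]}\langle x_i,\beta_j\rangle,\qquad i\in[n].$$
The covariates $x_i$ are independent copies of a random vector $x$ with law $P$. The noise $w$ is arbitrary and may depend on the covariates. Component $j$ attains the maximum on the cell
$$\mathcal C_j:=\{x:\langle x,\beta_{\star,j}-\beta_{\star,l}\rangle\ge0\ \ \forall l\}.$$
We write $\pi_j:=P(\mathcal C_j)$ and assume $\pi_{\min}:=\min_j\pi_j>0$.

The closest earlier result is that of Kim, Bahmani and Lee [1, Theorem 1]. When all cells are equally likely, it requires about $k^4p$ samples for $kp$ unknowns. Their simulations suggest a much smaller power of $k$. This paper determines the sample size that their estimator needs.

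### A. Convex estimators

Let $\tilde\beta$ be an initial estimate, and define its cells $\tilde{\mathcal C}_j$ in the same way. With $u_+=\max(u,0)$ and $u_-=(-u)_+$, put
$$\theta_j:=\frac1n\sum_{i=1}^n\mathbf 1_{\tilde{\mathcal C}_j}(x_i)\,x_i,\qquad L(\beta):=\frac1n\sum_{i=1}^n(f_i(\beta)-y_i)_+ ,$$
and $\theta=[\theta_1;\dots;\theta_k]$. The anchored regression estimator of [1] solves
$$\text{maximize }\langle\theta,\beta\rangle\quad\text{subject to}\quad L(\beta)\le\eta .\tag{AR}$$
The anchor in [1] is $\theta/2$, which gives the same solutions. As in the proof there, we take $\beta_\star$ to be feasible, that is, $\eta\ge\eta_\star:=\frac1n\sum_i(w_i)_-$. We also study the penalized form
$$\text{minimize }\ L(\beta)-\lambda\langle\theta,\beta\rangle .\tag{PAR}$$
Both can be written as linear programs.

### B. Background and motivation

Anchored programs were introduced for phase retrieval [3], [4] and extended to convex equations by Bahmani and Romberg [5]. Hand and Voroninski [6] penalized the constraint violations to make phase retrieval robust to outliers, and (PAR) follows their idea.

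Most other guarantees for this model concern nonconvex iterations. Ghosh et al. [2] showed that the alternating minimization method of [7] converges locally from $\tilde O(kp/\pi_{\min}^3)$ Gaussian samples. They also treated sub-Gaussian covariates with a small-ball property [8]. Under such assumptions, Kim and Lee [9] analyzed gradient descent, and Kanj and Lee [10] analyzed differences of max-affine functions. These bounds are nearly linear in $p$ but contain high powers of $k$ and $1/\pi_{\min}$.

Initial estimates can be found by a spectral method followed by a search [2]. For bounded, separated components and Gaussian data, Zhou [11] recently gave a polynomial-time algorithm that needs no initial estimate. Its sample size is a polynomial whose degree depends on the separation.

The analysis in [1] measures all errors in the Euclidean norm, and loses powers of $\pi_j$ when it restricts an inequality to a cell. We use instead that a log-concave law conditioned on a convex cell is again log-concave. In the norm adapted to that cell, all relevant constants are absolute.

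### C. Contributions

We reduce the sample size for (AR) to the optimal order and extend the guarantee to log-concave covariates and to outliers (Theorem 1). We then obtain the optimal leading constant, and exact recovery under any rate of randomly placed outliers below $1/2$ (Theorem 2). For Gaussian covariates, we enlarge the admissible relative error of $\tilde\beta$ from about $\pi_{\min}^4/k$ to about $\pi_{\min}$ (Corollary 1). We also allow $\tilde\beta$ to depend on the data (Theorem 3). Lemma 1 and Examples 1 and 2 give the converses.

## II. Accuracy of the Convex Estimators

Throughout, $P$ has a log-concave density on its affine hull and $\mathbb E\,xx^{\mathsf T}$ is invertible. No centering or isotropy is assumed. One coordinate of $x$ may equal $1$, so max-affine regression is included. Every proper linear subspace is $P$-null, and hence the sets $I_j:=\{i:x_i\in\mathcal C_j\}$ partition $[n]$ almost surely. The letters $c,C$ denote positive absolute constants, and $P_n$ is the empirical law of the covariates.

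For a convex set $K$ with $P(K)>0$, define the norms
$$\|v\|_K:=\big(\mathbb E[\langle x,v\rangle^2\mid x\in K]\big)^{1/2},\qquad \|z\|_\star:=\sum_{j=1}^k\pi_j\|z_j\|_{\mathcal C_j}.$$
For a set $O\subset[n]$ of outliers, define the remaining noise level
$$\Delta(O):=\frac1n\sum_{i\notin O}|w_i|+\begin{cases}\eta-\eta_\star&\text{for (AR)},\\ 0&\text{for (PAR)}.\end{cases}$$
For (AR), $\Delta(\emptyset)=\eta+\frac1n\sum_i(w_i)_+$ is the noise term of [1]. Each error bound below asserts that both programs have a solution and that every solution $\hat\beta$ obeys the bound.

**Theorem 1.** *Let $\gamma\in(0,1/e]$, $\delta\in(0,1)$ and $\lambda=\gamma/8$. Suppose that $\tilde\beta$ is independent of the covariates and satisfies*
$$P(\mathcal C_j\cap\tilde{\mathcal C}_j)\ge\Big(1-\frac1e+\gamma\Big)\max\{P(\mathcal C_j),P(\tilde{\mathcal C}_j)\}\quad\forall j.\tag{1}$$
*If*
$$n\ge C\,\frac{p+\log(k/\delta)}{\gamma^2\,\pi_{\min}},\tag{2}$$
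*then the following holds with probability at least $1-\delta$. For all $w\in\mathbb R^n$ and all $O\subset[n]$ such that $|O\cap I_j|\le\frac{c\gamma^2}{\log(1/\gamma)}\,n\pi_j$ for every $j$,*
$$\|\hat\beta-\beta_\star\|_\star\le C\gamma^{-2}\Delta(O).\tag{3}$$

In particular, (PAR) returns $\beta_\star$ exactly whenever $w$ is supported on such a set $O$. A more accurate initial partition gives two further conclusions.

**Theorem 2.** *Let $\lambda=1/2$. Suppose that $\tilde\beta$ is independent of the covariates and satisfies*
$$P(\mathcal C_j\triangle\tilde{\mathcal C}_j)\le\varepsilon\pi_j\quad\forall j.\tag{4}$$
*Each of the following bounds holds for all $w$ simultaneously, with probability at least $1-\delta$.*

*(a) Let $\tau\in(0,1]$ and $B=e^{C/\tau}$. If $\varepsilon\le1/B$ and*
$$n\ge\frac{(1+\tau)p+B\log(k/\delta)}{\pi_{\min}},$$
*then $\|\hat\beta-\beta_\star\|_\star\le B\,\Delta(\emptyset)$.*

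*(b) Let $O$ contain each index independently with probability $\varphi<1/2$, independently of the covariates and of $\tilde\beta$. If $\varepsilon\le c(1-2\varphi)^2$ and*
$$n\ge C\,\frac{p+\log(k/\delta)}{(1-2\varphi)^2\pi_{\min}},$$
*then $\|\hat\beta-\beta_\star\|_\star\le C\Delta(O)/(1-2\varphi)$.*

For equally likely cells and $p\gg\log k$, part (a) uses about $1+\tau$ observations per unknown. Part (b) covers the random sign flips simulated in [1], where exact recovery was observed after iterating (AR). Under the hypotheses of (b), one linear program suffices.

### A. Comparison with an oracle and with arbitrary estimators

**Lemma 1.** *Fix any $P$ and $\beta_\star$ as above.*

*(a) Let $\tau\in(0,1)$ and $n\le(1-\tau)p/\pi_{\min}$. With probability at least $1-e^{-\tau^2p/2}$, all parameters on some nondegenerate segment through $\beta_\star$ give the same noiseless responses and the same sets $I_j$.*

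*(b) There is $r_0=r_0(P,\beta_\star)>0$ such that, for every $n$ and every $z$ with $\|z\|_\star\le r_0$, with probability at least $3/4$,*
$$\frac1n\sum_{i=1}^n|f_i(\beta_\star+z)-f_i(\beta_\star)|\le8\|z\|_\star .$$

*Proof:* See Appendix A.

By (a), the leading constant in Theorem 2(a) cannot be improved, even with an oracle that reveals the cell of every sample.

By (b), an adversary with budget $\|w\|_1\le n\eta'$, where $\eta'\le8r_0$, can make $\beta_\star$ produce the responses of $\beta_\star+z$ for any prescribed $z$ with $\|z\|_\star=\eta'/8$. In any norm, every estimator then errs by at least half the length of $z$ at one of these two parameters. For fixed $\gamma$, the bound (3) is therefore optimal up to a constant in every direction.

### B. Initialization

The hypothesis of [1] has the form
$$\|(\tilde\beta_j-\tilde\beta_l)-(\beta_{\star,j}-\beta_{\star,l})\|_2\le\rho\,\|\beta_{\star,j}-\beta_{\star,l}\|_2\quad\forall j,l,\tag{5}$$
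with $\rho$ of order $k^{-1}\pi_{\min}^4\log^{-1/2}(k/\pi_{\min})$.

**Lemma 2.** *Let $P=\mathrm{Normal}(0,I_p)$ and $\varepsilon\in(0,1)$. If (5) holds with $\rho\le c\,\varepsilon\pi_{\min}/\log(1/(\varepsilon\pi_{\min}))$, then (4) holds. Moreover, $\|v\|_{\mathcal C_j}\ge\pi_j\|v\|_2/3$ for all $v$.*

*Proof:* See Appendix B.

Condition (4) with $\varepsilon=0.1$ implies (1) with $\gamma=1/4$. This gives the following strengthening of [1, Theorem 1].

**Corollary 1.** *Let $P=\mathrm{Normal}(0,I_p)$ and $\lambda=1/32$. Let $\tilde\beta$ be independent of the covariates and satisfy (5) with $\rho\le c\pi_{\min}/\log(1/\pi_{\min})$. If $n\ge C(p+\log(k/\delta))/\pi_{\min}$, then with probability at least $1-\delta$,*
$$\sum_{j=1}^k\pi_j^2\,\|\hat\beta_j-\beta_{\star,j}\|_2\le C\Delta(O)$$
*for all $w$ and all $O$ with $|O\cap I_j|\le cn\pi_j$ for every $j$.*

The error bound of [1] corresponds to $O=\emptyset$, with each $\pi_j$ replaced by $\pi_{\min}$. Independence of $\tilde\beta$ is also assumed there. It can be dropped at the cost of a factor $k$ and logarithms.

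**Theorem 3.** *Let $P=\mathrm{Normal}(0,I_p)$ and $\Lambda=\log(1/(\gamma\pi_{\min}))$. If*
$$n\ge C\Lambda^2\,\frac{kp+\log(1/\delta)}{\gamma^2\pi_{\min}},$$
*then with probability at least $1-\delta$ the conclusion of Theorem 1 holds simultaneously for all $\tilde\beta$ satisfying (1).*

### C. Comparison with earlier work in sample complexity

The table lists sufficient sample sizes for local noiseless recovery. It omits logarithms and the cost of initialization. The entry for [9] is evaluated at the Gaussian small-ball exponent, and the bound in [10] has the same form.

| Method | Covariates | Sample size | If $\pi_{\min}=1/k$ |
|---|---|---|---|
| Alternating minimization [2] | Gaussian | $kp/\pi_{\min}^3$ | $k^4p$ |
| Gradient descent [9] | sub-Gaussian, small-ball | $k^4p/\pi_{\min}^{12}$ | $k^{16}p$ |
| (AR) in [1] | Gaussian | $p/\pi_{\min}^4$ | $k^4p$ |
| Theorem 3 (dependent $\tilde\beta$) | Gaussian | $kp/\pi_{\min}$ | $k^2p$ |
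| Theorems 1 and 2 | log-concave | $p/\pi_{\min}$ | $kp$ |

## III. Proof of Theorem 1

We first reduce the error bound to one deterministic inequality per cell, and then verify these inequalities. The reduction is a cellwise form of the argument in [1], [5], with outliers treated as in $\ell_1$ decoding [12].

**Proposition 1.** *Fix $O\subset[n]$ and $\lambda,\kappa>0$, and define*
$$\Psi_j(v):=\frac1n\sum_{i\in I_j\setminus O}\langle x_i,v\rangle_+-\frac1n\sum_{i\in I_j\cap O}\langle x_i,v\rangle_--\lambda\langle\theta_j,v\rangle .$$
*If $\Psi_j(v)\ge\kappa\pi_j\|v\|_{\mathcal C_j}$ for all $j$ and $v$, then $\|\hat\beta-\beta_\star\|_\star\le\Delta(O)/\kappa$ for all $w$.*

*Proof:* Fix $z\in\mathbb R^{kp}$. For $i\in I_j$ put $u_i=\langle x_i,z_j\rangle$. Then $f_i(\beta_\star+z)-y_i\ge u_i-w_i$. Subadditivity of the positive part gives
$$(u_i-w_i)_+-(w_i)_-\ \ge\ \max\{(u_i)_+-|w_i|,\ -(u_i)_-\}.$$
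Use the first bound for $i\notin O$ and the second for $i\in O$. Summing over $i$ yields
$$L(\beta_\star+z)-\eta_\star-\lambda\langle\theta,z\rangle\ \ge\ \sum_j\Psi_j(z_j)-\frac1n\sum_{i\notin O}|w_i|\ \ge\ \kappa\|z\|_\star-\frac1n\sum_{i\notin O}|w_i|.$$
Suppose that $\beta_\star+z$ is feasible and its objective value is at least as good as that of $\beta_\star$. The left side is then at most $\eta-\eta_\star$ for (AR) and at most $0$ for (PAR). Hence $\|z\|_\star\le\Delta(O)/\kappa$. Such $z$ form a nonempty compact set, so the optimum is attained. ∎

The next lemma collects properties of log-concave laws. Part (i) rests on Grünbaum's inequality [13] and is the source of the constant $1-1/e$.

**Lemma 3.** *Let $K$ be convex with $P(K)>0$, let $\|v\|_K=1$, and put $U=\langle x,v\rangle$. Let $\mu$ and $\sigma$ be the mean and standard deviation of $U$ under $P_K:=P(\cdot\mid K)$. There are absolute constants $C_0,C_1\ge1$ such that, for all $s\ge0$:*

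*(i) $P_K(U\ge\mu+s\sigma)\ge1/e-s$.*

*(ii) $P_K(|U|>s)\le e^{1-s}$ and $\mathbb E_Ke^{|U|/2}\le4$.*

*(iii) $P_K(|U|\le s)\le C_0s$.*

*(iv) If $K'$ is convex and $P(K\cap K')\ge\frac12\max\{P(K),P(K')\}$, then $C_1^{-1}\le\|v\|_{K'}\le C_1$.*

*Proof:* See Appendix C.

**Lemma 4.** *Let $K$ be a fixed convex set, $q=P(K)$ and $t\ge1$. Suppose that $r:=\sqrt{(p+t)/(nq)}\le1$. Each of the following holds with probability at least $1-3e^{-t}$.*

*(i) Let $\phi(u)=u$ or $\phi(u)=|u|$. Let $\xi_i\in\{\pm1\}$ be i.i.d., possibly constant, and independent of the covariates. For all $v$, the average $\frac1n\sum_i\xi_i\mathbf 1_K(x_i)\phi(\langle x_i,v\rangle)$ is within $Crq\|v\|_K$ of its expectation.*

*(ii) For all closed half-spaces $H$, $\ |P_n(K\cap H)-P(K\cap H)|\le Crq$.*

*(iii) Fix $\omega\in(0,1)$. For all $v$ and all $S\subset[n]$ with $|S|\le\omega nq$,*
$$\frac1n\sum_{i\in S}\mathbf 1_K(x_i)|\langle x_i,v\rangle|\le Cq\big(\omega\log(e/\omega)+r^2\big)\|v\|_K .$$

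*Proof:* See Appendix D.

*Proof of Theorem 1:* Condition on $\tilde\beta$ and fix $j$. Put $K=\tilde{\mathcal C}_j$, $G=K\cap\mathcal C_j$ and $q=P(K)$. By (1),
$$\pi_j/2\le P(G)\le q\le2\pi_j .$$
By Lemma 3(iv), the norms $\|\cdot\|_K$ and $\|\cdot\|_{\mathcal C_j}$ agree up to the factor $C_1$.

Take $t=\log(9k/\delta)$. Apply Lemma 4(ii) to $G$, Lemma 4(i) to $K$, and Lemma 4(iii) to $\mathcal C_j$ with $\omega=c\gamma^2/\log(1/\gamma)$. By (2), $r/\gamma$ is as small as we wish in each application. The same is true of $\omega\log(e/\omega)/\gamma^2$ when $c$ is small. Thus, with probability at least $1-\delta/k$, for all closed half-spaces $H$, all $v$ with $\|v\|_K=1$ and all admissible $O$,
$$P_n(G\cap H)\ge P(G\cap H)-\gamma q/8,\tag{6}$$
$$\langle\theta_j,v\rangle\le\mathbb E\,\mathbf 1_K(x)\langle x,v\rangle+\gamma q/4,\tag{7}$$
$$|I_j\cap O|\le\frac{\gamma qn}8,\qquad\frac1n\sum_{i\in I_j\cap O}|\langle x_i,v\rangle|\le\frac{\gamma^2q}{160}.\tag{8}$$

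The rest of the argument is deterministic. Let $\|v\|_K=1$ and take $\mu,\sigma$ from Lemma 3, so that $\mu^2+\sigma^2=1$. Set
$$a=\mu+\gamma\sigma/2,\qquad H=\{x:\langle x,v\rangle\ge a\}.$$
Lemma 3(i) and (1) give
$$P(G\cap H)\ge P(K\cap H)-P(K\setminus G)\ge q\Big(\frac1e-\frac\gamma2\Big)-q\Big(\frac1e-\gamma\Big)=\frac{\gamma q}2 .$$
By (6) and (8), at least $\gamma qn/4$ indices $i\in I_j\setminus O$ satisfy $\langle x_i,v\rangle\ge a$. Using (7), (8), $\lambda=\gamma/8$ and $2a_+-a=|a|$, we obtain
$$\Psi_j(v)\ge\frac{\gamma q}4a_+-\frac{\gamma q}8\Big(\mu+\frac\gamma4\Big)-\frac{\gamma^2q}{160}=\frac{\gamma q}8\Big(|a|+\frac{\gamma\sigma}2-\frac\gamma4\Big)-\frac{\gamma^2q}{160}.$$
Now
$$|a|+\gamma\sigma/2\ge\max\{|\mu|,\gamma\sigma/2\}\ge\gamma/\sqrt8>0.35\gamma .$$
Therefore $\Psi_j(v)\ge\gamma^2q/160$. By homogeneity and a union bound over $j$, Proposition 1 applies with $\kappa=\gamma^2/(320C_1)$. ∎

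Geometrically, (1) places the centroid of $\tilde{\mathcal C}_j$ at positive half-space depth inside $\mathcal C_j$. The relation between depth and membership in a random convex hull is studied in [14]. Counting the samples beyond a threshold follows the small-ball method [15].

### A. Tightness of the initial conditions

Let $w=0$. Suppose that a relabeling of $\beta_\star$ solves (AR) with some $\eta\ge0$, or (PAR) with some $\lambda>0$. If its $j$th block is $\beta_{\star,l}$, then $\theta_j\in\mathcal C_l$. Otherwise, replacing that block by a suitable other true component would keep $L=0$ and increase $\langle\theta,\beta\rangle$.

Both examples below have standard Gaussian covariates. In each, this necessary condition fails for every relabeling, almost surely for all large $n$.

**Example 1 (the constant $1-1/e$ cannot be lowered).** Let $d\ge2$, and let the unit vectors $a_1,\dots,a_{d+1}\in\mathbb R^d$ form a regular simplex centered at $0$. Put $a_{d+2}=-a_1$ and write $x=(g,h)\in\mathbb R^d\times\mathbb R$. For $\alpha>0$ and $s\in(0,1)$, define $k=d+3$ components by
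$$\beta_{\star,0}=\tilde\beta_0=0,\qquad\beta_{\star,l}=\tilde\beta_l=(a_l,-\alpha)\quad(1\le l\le d+1),$$
$$\beta_{\star,d+2}=(-a_1,\alpha s),\qquad\tilde\beta_{d+2}=(-a_1,-\alpha d).$$
The simplex $\mathcal S=\{g:\langle g,a_l\rangle\le1,\ l\le d+1\}$ has vertices $-da_1,\dots,-da_{d+1}$. On it, $\langle g,a_1\rangle$ ranges over $[-d,1]$. Hence
$$\tilde{\mathcal C}_0=\{h\ge0,\ g\in\alpha h\mathcal S\},\qquad\mathcal C_0=\tilde{\mathcal C}_0\cap\{\langle g,a_1\rangle\ge\alpha sh\}.$$
Rescale $g$ by $\alpha h$ and let $\alpha\to0$. Dominated convergence gives
$$\frac{P(\mathcal C_0)}{P(\tilde{\mathcal C}_0)}\to\frac{\operatorname{vol}(\mathcal S\cap\{\langle g,a_1\rangle\ge s\})}{\operatorname{vol}\mathcal S}=1-\Big(\frac{d+s}{d+1}\Big)^d .$$
For large $d$ and small $s$, this is arbitrarily close to $1-1/e$.

For $l\ge1$, the indicators of $\mathcal C_l$ and $\tilde{\mathcal C}_l$ both converge almost everywhere to that of $V_l=\{\langle g,a_l\rangle=\max_m\langle g,a_m\rangle\}$, and $P(V_l)>0$. The overlap ratios of these cells therefore tend to $1$.

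By symmetry, $\mathbb E\theta_0$ is a positive multiple of $(0,1)$, so $\langle\mathbb E\theta_0,\beta_{\star,d+2}\rangle>0$. For $l\ge1$,
$$\langle\mathbb E\theta_l,\beta_{\star,l}\rangle\to\mathbb E\,\mathbf 1_{V_l}\langle g,a_l\rangle>0 .$$
Thus, for small $\alpha$, no $\mathbb E\theta_j$ lies in the closed set $\mathcal C_0$. By the law of large numbers, eventually no $\theta_j$ does, and recovery fails.

**Example 2 (the radius in Corollary 1 is tight up to its logarithm).** Let $p=2$ and let $k\ge8$ be divisible by $4$. Take $\beta_{\star,j}$ to be the unit vector at angle $(2j-1)\pi/k$. The cells are consecutive sectors and $\pi_{\min}=1/k$. Put
$$\rho=\tan(2\pi/k)\le8\pi_{\min},\qquad A=\begin{pmatrix}1&\rho\\0&1\end{pmatrix},\qquad\tilde\beta_j=A^{-\mathsf T}\beta_{\star,j}.$$
Then (5) holds and $\tilde{\mathcal C}_j=A\mathcal C_j$. The map $A$ sends the first quadrant onto $\mathcal C_1\cup\dots\cup\mathcal C_{k/4-1}$. Eventually the $k/4$ vectors $\theta_1,\dots,\theta_{k/4}$ all lie in the interior of this union. They cannot be assigned to distinct cells, so recovery fails.

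## IV. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

Condition on $\tilde\beta$ and fix $j$. Write $\|\cdot\|=\|\cdot\|_{\mathcal C_j}$, $D=\mathcal C_j\triangle\tilde{\mathcal C}_j$, $\nu=n\pi_j$ and $t=\log(9k/\delta)$. Let $\xi_i=-1$ for $i\in O$ and $\xi_i=1$ otherwise. For $\lambda=1/2$,
$$2\Psi_j(v)=\frac1n\sum_{i\in I_j}\xi_i|\langle x_i,v\rangle|-\frac1n\sum_{i=1}^n(\mathbf 1_{\tilde{\mathcal C}_j}-\mathbf 1_{\mathcal C_j})(x_i)\langle x_i,v\rangle .\tag{9}$$
In both parts $\varepsilon\le1/2$, so Lemma 3(iv) applies to the two cells. Put $b=1/(4C_1)$. For $\|v\|=1$, Lemma 3(ii) on each cell gives $\mathbb E\,\mathbf 1_De^{2b|\langle x,v\rangle|}\le12\pi_j$. By Cauchy–Schwarz,
$$\mathbb E\,\mathbf 1_De^{b|\langle x,v\rangle|}\le4\sqrt\varepsilon\,\pi_j .\tag{10}$$

**Part (a).** Take $O=\emptyset$. We first bound the seminorm $F(v)=\sum_{i\in I_j}|\langle x_i,v\rangle|$ from below, using a net argument familiar from almost square random matrices [16].

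By Lemma 4(i), with probability at least $1-3e^{-t}$ we have $F(v)\le C_2\nu\|v\|$ for all $v$, where $C_2\ge1$. By Chernoff's bound, with probability at least $1-e^{-\tau^2\nu/32}\ge1-e^{-t}$,
$$N:=|I_j|\ge(1-\tau/4)\nu\ge(1+\tau/2)p .$$
In that case $N-p\ge\tau N/3$.

Condition on such an index set $I_j$. Its covariates are i.i.d. with law $P_{\mathcal C_j}$. For a unit vector $v$ and $s>0$, Lemma 3(iii) gives $\mathbb E_{\mathcal C_j}e^{-|\langle x,v\rangle|/s}\le C_0s$. Markov's inequality then yields
$$\Pr\{F(v)\le sN\mid I_j\}\le(eC_0s)^N .$$
Choose $s=(12e^2C_0C_2)^{-3/\tau}$. The unit sphere has an $s/(4C_2)$-net with at most $(12C_2/s)^p$ points. The probability that $F\le sN$ somewhere on this net is at most
$$(12eC_0C_2)^Ns^{N-p}\le e^{-N}\le e^{-t}.$$
Outside these exceptional events, every unit vector $v$ satisfies
$$F(v)\ge sN-s\nu/4\ge s\nu/2 .\tag{11}$$

Next consider the seminorm $W(v)=\sum_i\mathbf 1_D(x_i)|\langle x_i,v\rangle|$. By (10), $\mathbb Ee^{bW(v)}\le e^{4\sqrt\varepsilon\nu}$ for unit $v$. A net of the whole sphere would add a term of order $p$, which is too large here.

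Instead, split $\mathbb R^p$ into $m$ subspaces, possibly trivial, that are orthogonal for $\|\cdot\|$ and have dimension at most $p/m+1$. Take a $1/2$-net of the unit sphere of each. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$W(v)\le C_3(\sqrt\varepsilon\,\nu+p/m+t+\log m)\|v\|$$
on each subspace. By the triangle inequality and Cauchy–Schwarz, this bound holds on all of $\mathbb R^p$ with an extra factor $\sqrt m$.

Take $m=\lceil(12C_3/s)^2\rceil=e^{O(1/\tau)}$. If the constant in $B$ is large enough, the hypotheses give $\varepsilon\le m^{-2}$ and $\nu\ge m(t+\log m)$. Since also $p\le\nu$, every unit vector $v$ satisfies
$$W(v)\le3C_3\nu/\sqrt m\le s\nu/4 .$$
Together with (9) and (11), this gives $\Psi_j(v)\ge s\pi_j\|v\|/8$. A union bound over $j$ and Proposition 1 prove (a).

**Part (b).** Let $\|v\|=1$. Lemma 3(iii) gives $\mathbb E\,\mathbf 1_{\mathcal C_j}|\langle x,v\rangle|\ge\pi_j/(4C_0)$, and (10) gives $\mathbb E\,\mathbf 1_D|\langle x,v\rangle|\le4\sqrt\varepsilon\pi_j/b$. Apply Lemma 4(i) to the first sum in (9) and to each of the two parts of the second. With probability at least $1-9e^{-t}$, all unit vectors $v$ satisfy
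$$2\Psi_j(v)\ge\pi_j\Big(\frac{1-2\varphi}{4C_0}-C\sqrt\varepsilon-C\sqrt{\frac{p+t}{\nu}}\Big)\ge\frac{(1-2\varphi)\pi_j}{8C_0}.$$
A union bound over $j$ and Proposition 1 prove (b). ∎

### B. Proof of Theorem 3

A cell chosen after seeing the data might capture a few samples that are very large in its own norm. The next lemma limits their effect.

**Lemma 5.** *Let $P=\mathrm{Normal}(0,I_p)$, and let $K$ be a convex cone with $q=P(K)>0$. For all $h\in K$ and all $v$,*
$$\langle h,v\rangle\le5\sqrt{2\log(4/q)}\;\|h\|_2\|v\|_K .$$

*Proof:* Normalize $\|h\|_2=\|v\|_K=1$ and put $R=\sqrt{2\log(4/q)}\ge1$. Since $K+h/R\subset K$, a change of variables gives
$$q\ge\mathbb E\,\mathbf 1_{K+h/R}(x)\langle x,v\rangle^2=\mathbb E\,\mathbf 1_K(x)\Big(\langle x,v\rangle+\frac{\langle h,v\rangle}R\Big)^2e^{-\langle x,h\rangle/R-1/(2R^2)} .$$
By Markov's inequality and the Gaussian tail bound, the set $K\cap\{|\langle x,v\rangle|\le2,\ \langle x,h\rangle\le R\}$ has probability at least $q/2$. Hence
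$$1\ge\tfrac12e^{-3/2}\big(\langle h,v\rangle/R-2\big)_+^2 .$$
The claim follows because $2e^{3/2}<9$. ∎

*Proof of Theorem 3:* It suffices to establish (6)–(8) for all $j$ and all $\tilde\beta$ satisfying (1). The event that gave (8) involves only the true cells, so it serves all such $\tilde\beta$ at once. We take its failure probability to be $\delta/2$.

Put $\alpha=c_1\gamma^2\pi_{\min}/\Lambda$, with $c_1$ a small constant. Since $k\le1/\pi_{\min}$,
$$\Lambda\le\log(1/\alpha)\le\log(k/\alpha)\le\log(1/c_1)+3\Lambda .$$
If the constant in the theorem is large in terms of $c_1$, it follows that $n\alpha\ge C(kp\log(en/p)+\log(1/\delta))$.

Intersections of at most $2k$ closed half-spaces cut out at most $(2en/(p+1))^{2k(p+1)}$ subsets of any $2n$ points. By the relative Vapnik–Chervonenkis inequalities [17, Theorem 5.1], with probability at least $1-\delta/4$ every such intersection $A$ satisfies
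$$|P_n(A)-P(A)|\le\sqrt{\alpha P(A)}+\alpha .\tag{12}$$
For a fixed $S\subset[n]$, Gaussian concentration gives $\|\sum_{i\in S}x_i\|_2\le\sqrt{|S|}(\sqrt p+\sqrt{2t})$ with probability at least $1-e^{-t}$. There are at most $\alpha^{-3\alpha n}$ sets with $|S|\le3\alpha n$. So with probability at least $1-\delta/4$,
$$\Big\|\sum_{i\in S}x_i\Big\|_2\le Cn\alpha\sqrt{\log(1/\alpha)}\quad\text{whenever }|S|\le3\alpha n .\tag{13}$$

Now let $\tilde\beta$ satisfy (1), and define $K,G,q$ as in Section III. For small $c_1$, (12) implies (6).

For (7), let $\|v\|_K=1$, $U=\langle x,v\rangle$ and $T=1+\log(1/\alpha)$. Let $\bar U$ be $U$ clipped to $[-T,T]$, so that $U\le\bar U+U\mathbf 1_{\{U\ge T\}}$. Apply (12) to the sets $K\cap\{\pm U\ge s\}$ and integrate over $s$, using Lemma 3(ii). This gives
$$\int_K\bar U\,d(P_n-P)\le2\int_0^T\big(\sqrt{\alpha qe^{1-s}}+\alpha\big)\,ds\le7\sqrt{\alpha q}+2\alpha T .$$
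Lemma 3(ii) also gives $\mathbb E\,\mathbf 1_K(\bar U-U)\le q\alpha$ and $P(K\cap\{U\ge T\})\le\alpha$.

By (12), the set $S=\{i:x_i\in K,\ \langle x_i,v\rangle\ge T\}$ has at most $3\alpha n$ elements. The vector $\sum_{i\in S}x_i$ belongs to the cone $K$. Lemma 5 and (13) therefore yield
$$\frac1n\sum_{i\in S}\langle x_i,v\rangle\le C\alpha\log(1/\alpha).$$
Adding these estimates, we obtain
$$\langle\theta_j,v\rangle-\mathbb E\,\mathbf 1_KU\le C\big(\sqrt{\alpha q}+\alpha\log(1/\alpha)\big)\le\gamma q/4$$
when $c_1$ is small. This is (7). ∎

## V. Discussion

Given a suitable initial partition, anchored regression needs essentially no more samples than an oracle that knows the cell of every observation. Like [1, Theorem 1], our results are local: they exclude the cost of finding $\tilde\beta$, which may dominate. They concern adversarial noise and do not assert consistency under dense random noise.

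The two sharp constants are proved in different regimes, since the leading constant $1$ in Theorem 2(a) uses more overlap than $1-1/e$. The trade-off between overlap and sample size remains open. We also do not know whether the logarithm in the radius of Corollary 1, or the factor $k$ in Theorem 3, is necessary.

## Appendix

### A. Proof of Lemma 1

(a) Choose $j$ with $\pi_j=\pi_{\min}$. Chernoff's bound gives
$$\Pr\{|I_j|\ge p\}\le(e^\tau(1-\tau))^p\le e^{-\tau^2p/2}.$$
If $|I_j|<p$, take $v\ne0$ orthogonal to all $x_i$ with $i\in I_j$, and replace $\beta_{\star,j}$ by $\beta_{\star,j}+sv$. Nothing changes at these samples. At the other samples component $j$ is strictly below the maximum, and it remains so for small $|s|$.

(b) Let $M=\max_j\|z_j\|_2$. Let $\Gamma(x)$ be the gap between the two largest values of $\langle x,\beta_{\star,j}\rangle$, which is almost surely positive. Adding $z$ does not change the maximizer where $\Gamma(x)>2M\|x\|_2$. Thus
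$$\mathbb E|f_1(\beta_\star+z)-f_1(\beta_\star)|\le\sum_j\mathbb E\,\mathbf 1_{\mathcal C_j}|\langle x,z_j\rangle|+M\,\mathbb E\big[\|x\|_2\mathbf 1_{\{\Gamma(x)\le2M\|x\|_2\}}\big].$$
The first term is at most $\|z\|_\star$. The second is $o(M)$ by dominated convergence, so it is at most $\|z\|_\star$ for small $z$. Markov's inequality completes the proof. ∎

### B. Proof of Lemma 2

Nazarov's inequality [18] states that the maximum of at most $k$ jointly Gaussian standard variables falls in a given interval of length $h$ with probability at most $h(\sqrt{2\log k}+2)$.

Fix $j$. For $l\ne j$, put
$$a_l=\frac{\beta_{\star,l}-\beta_{\star,j}}{\|\beta_{\star,l}-\beta_{\star,j}\|_2},\qquad\tilde a_l=\frac{\tilde\beta_l-\tilde\beta_j}{\|\beta_{\star,l}-\beta_{\star,j}\|_2}.$$
By (5), $\|a_l-\tilde a_l\|_2\le\rho$. On $\mathcal C_j\triangle\tilde{\mathcal C}_j$, exactly one of $\max_l\langle x,a_l\rangle$ and $\max_l\langle x,\tilde a_l\rangle$ is positive. Hence $|\max_l\langle x,a_l\rangle|\le\max_l|\langle x,a_l-\tilde a_l\rangle|$ there. For every $R>0$, it follows that
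$$P(\mathcal C_j\triangle\tilde{\mathcal C}_j)\le2\rho R\big(\sqrt{2\log k}+2\big)+2ke^{-R^2/2}.$$
Take $R^2=2\log(4k/(\varepsilon\pi_{\min}))$. Since $2\le k\le1/\pi_{\min}$, each term is at most $\varepsilon\pi_{\min}/2$ when $c$ is small.

For the second claim, let $\|v\|_2=1$. Then $P(|\langle x,v\rangle|\le\pi_j/2)\le\pi_j/2$. So $|\langle x,v\rangle|>\pi_j/2$ on at least half the mass of $\mathcal C_j$, which gives $\|v\|_{\mathcal C_j}^2\ge\pi_j^2/8$. ∎

### C. Proof of Lemma 3

Conditioning on a convex set and taking linear images both preserve log-concavity. If $U$ is constant under $P_K$, then (i)–(iii) are immediate. Otherwise we use three facts from [19, Lemmas 5.4, 5.5 and 5.7]:

- $P_K(U\ge\mu)\ge1/e$.
- The density of $U$ is at most $1/\sigma$.
- $P_K(|U|>s)\le e^{1-s}$, since $\mathbb E_KU^2=1$.

The first two give (i). The third gives (ii), with $\mathbb E_Ke^{|U|/2}\le2\sqrt e$. Statement (iii) is the degree-one case of the Carbery–Wright inequality [20, Theorem 8].

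For (iv), take $s=1/(4C_0)$. By (iii),
$$P(K\cap K'\cap\{|U|>s\})\ge P(K\cap K')-P(K)/4\ge P(K')/4 .$$
Thus $\|v\|_{K'}\ge1/(8C_0)$. Exchanging $K$ and $K'$ gives the upper bound with $C_1=8C_0$. ∎

### D. Proof of Lemma 4

Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\|\cdot\|_K$ with $|\mathcal N|\le5^p$. The supremum over the sphere of a seminorm or a linear functional is at most twice its maximum over $\mathcal N$. Write $U=\langle x,v\rangle$.

(i) Let $Z$ be $n$ times the largest deviation over the unit ball, and let $\epsilon_i$ be independent uniform signs. For $v\in\mathcal N$ and $0\le a\le1/2$, we have $\cosh(aU)-1\le4a^2e^{|U|/2}$. Lemma 3(ii) then gives $\mathbb Ee^{a\epsilon_1\mathbf 1_KU}\le e^{16qa^2}$.

Symmetrization and the contraction principle [21, Theorem 4.12] each cost a factor $2$ inside the exponential. With $s=r/16$, we get
$$\mathbb Ee^{sZ}\le\mathbb E\exp\Big(4s\sup_{\|v\|_K\le1}\sum_i\epsilon_i\mathbf 1_K(x_i)\langle x_i,v\rangle\Big)\le5^pe^{16nq(8s)^2}=5^pe^{4(p+t)} .$$
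By Markov's inequality, $Z\le96(p+t)/r=96\,rnq$ with probability at least $1-e^{-t}$.

(ii) Let $N=nP_n(K)$. Since $t\le nq$, Bernstein's inequality gives $|N-nq|\le C\sqrt{nqt}$ with probability at least $1-2e^{-t}$. Given $N$, the samples in $K$ are i.i.d. with law $P_K$. Half-spaces have VC dimension $p+1$. By [22, Theorem 8.3.23] and the bounded differences inequality,
$$\sup_H|nP_n(K\cap H)-NP_K(H)|\le C\sqrt{N(p+t)}$$
with probability at least $1-e^{-t}$. The two estimates together prove (ii).

(iii) Put $T=2\log(1/\omega)$. For $v\in\mathcal N$, Lemma 3(ii) gives
$$\mathbb E\exp\big(\tfrac12\mathbf 1_K(|U|-T)_+\big)\le1+4q\omega .$$
Hence, with probability at least $1-e^{-t}$, all $v\in\mathcal N$ and all $S$ with $|S|\le\omega nq$ satisfy
$$\sum_{i\in S}\mathbf 1_K(x_i)|\langle x_i,v\rangle|\le T|S|+\sum_{i=1}^n\mathbf 1_K(x_i)\big(|\langle x_i,v\rangle|-T\big)_+\le(T+8)\,\omega nq+2(t+p\log5).$$
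The maximum of the left side over $S$ is a seminorm in $v$. The bound therefore extends to the whole sphere with a factor $2$. ∎
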